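# Changing the Horizon: Sharp Scaling Laws for the Drift of Restricted Behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace tracking methods describe a linear time-varying system by the subspace of its length-$L$ trajectories, and assume that this subspace drifts slowly on the Grassmann manifold. The horizon $L$ is chosen by the user. We ask whether slow drift is a property of the system or of this choice. For a system of order $k$ and horizons $k<L\le N$, we prove that if one of the drifts $c_L,c_N$ is below an explicit threshold, then

$$(CN/L)^{-k+1/2}\,c_L\;\le\; c_N\;\le\;(CN/L)^{k}\,c_L .$$

The constant $C$ is absolute: stability, controllability, conditioning and the number of signals play no role. The same bounds hold, with no threshold, for the chordal and gap distances between two time-invariant systems. Both exponents are optimal for the drift. The horizon must exceed the order, and exceeding the lag is not enough. For fixed $k$ and $N/L$, the threshold is of order $1/L$, and this cannot be improved by more than a logarithm. As an application, we turn a certified subspace estimate into one for a longer horizon, with optimal growth of the error.

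## I. Introduction

Behavioral systems theory represents a linear system over a finite horizon by the subspace of its trajectories, called the restricted behavior [2], [3]. Sasfi, Padoan, Markovsky and Dörfler [1] use this representation to identify linear time-varying (LTV) systems online. Their GREAT algorithm measures time variation by the chordal distance between consecutive restricted behaviors, which we call the *drift*. Given a bound on the drift, it returns a ball that is certified to contain the true subspace.

The drift does not depend on a choice of state coordinates. It does depend on the horizon, and so does the certified radius. It is not clear what either number says about a horizon twice as long. Long trajectories of an unstable system are exponentially sensitive to its parameters, and short trajectories of a weakly observable system hardly reveal them. One might therefore expect any comparison of horizons to involve the conditioning of the system.

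Distances between restricted behaviors of linear time-invariant (LTI) systems are studied in [4]–[6]. The closest work is [4], which bounds the gap at one horizon in terms of model coefficients and, for bounded input-output operators, bounds its limit by the $\ell_2$-gap. Comparing two horizons through such coefficient bounds gives constants that depend on the system. More recently, [7] converted a chordal distance into a prediction error, with constants depending on the realization or on the estimate, and [8] proposed a robust alternative to GREAT. Both work at one horizon. For exact data, any horizon longer than the lag determines an LTI system [3]. We are not aware of a quantitative form of this fact that is uniform over systems, or of any comparison of drifts across horizons.

Scalar versions of our estimates belong to approximation theory. Whitney's theorem [9] bounds the distance of a function from the polynomials of degree less than $k$ by its $k$-th differences. For a fixed symbol with a zero of order $2k$, the smallest eigenvalue of an $N\times N$ Toeplitz matrix decays like $N^{-2k}$; see [11]. The Turán–Nazarov inequality [10] has constants of the same shape as ours, but it bounds the size of an exponential polynomial and includes a factor for exponential growth. Here we need bounds for multivariable systems with inputs, uniformly in their poles and zeros, and stable under time variation.

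We obtain them from two operations: gluing approximate short trajectories into a long one, and splitting a short trajectory into a part that extends forward and a part that extends backward. Both are reduced to one scalar difference equation of degree at most $k$, with no loss that depends on the system or its size.

Our main result is a two-sided comparison of drifts and distances across horizons, with exponents $k$ and $k-\frac12$ and an absolute constant. From it we derive a certified extension of subspace estimates to longer horizons, and a bound on the global misfit of a signal in terms of the cost minimized by GREAT. Examples show that both exponents are attained, and that the conditions on the horizon and on the drift cannot be dropped.

Section II collects background, and Section III states the problem. The bounds are in Section IV and the examples in Section V, followed by conclusions in Section VI. The longer proofs are given in the Appendix.

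## II. Preliminaries

### A. Notation

Intervals consist of integers. The shift is $(\sigma w)_t=w_{t+1}$, convolution on $\mathbb Z$ is $*$, and $\mathbf 1_0$ is the unit impulse at $0$. We write $\mathrm{col}$ for vertical stacking, $\mathrm{adj}$ for the adjugate and $\dagger$ for the pseudoinverse. The Euclidean, $\ell_2$ and spectral norms are all denoted by $\|\cdot\|_2$, and the Frobenius norm by $\|\cdot\|_F$.

### B. Subspaces

Let $P_{\mathbf U}$ be the orthogonal projector onto $\mathbf U$, and $P^\perp_{\mathbf U}=I-P_{\mathbf U}$. For subspaces of equal dimension, the chordal and gap metrics are

$$d_2(\mathbf U,\mathbf V)=\|P^\perp_{\mathbf U}P_{\mathbf V}\|_F,\qquad d_\infty(\mathbf U,\mathbf V)=\|P^\perp_{\mathbf U}P_{\mathbf V}\|_2=\|P_{\mathbf U}-P_{\mathbf V}\|_2 .$$

In statements valid for both metrics we write $d$, and $\|\cdot\|$ for the matching norm. For linear maps $X,Y$ from a subspace to its orthogonal complement,

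$$d(\operatorname{graph}X,\operatorname{graph}Y)=\big\|(I+XX^\top)^{-1/2}(Y-X)(I+Y^\top Y)^{-1/2}\big\|. \tag{1}$$

### C. Time-invariant behaviors

An LTI behavior is the set of solutions $w:\mathbb Z_{\ge0}\to\mathbb R^q$ of an equation $R(\sigma)w=0$, with $R$ a real polynomial matrix. Its lag is the least possible degree of $R$. It has a number of inputs $m$ and an order $k$, with the following properties [2], [3].

- **(F1)** If $M$ is at least the lag, the restriction to $M$ samples has dimension $k+mM$.
- **(F2)** One can choose $R$ of full row rank with row degrees summing to $k$. All its maximal minors then have degree at most $k$.
- **(F3)** Up to the ordering of the variables, these behaviors are exactly the input-output behaviors of observable state-space systems with $k$ states and $m$ inputs.

## III. Problem setup

### A. Problem formulation

Consider a system $\mathcal B$ given by

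$$x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t,\qquad t\in\mathbb Z, \tag{2}$$

with $k$ states, $m\ge0$ inputs and $p$ outputs. The vector $w_t\in\mathbb R^q$, $q=m+p$, lists the entries of $v_t$ and $y_t$ in a fixed order, which may differ from one system to another. The restricted behavior $\mathcal B^t_M\subseteq\mathbb R^{qM}$ consists of the trajectories $w$ on $[t,t+M)$, with $x_t$ and the inputs arbitrary. Our horizon counts samples, so it is larger by one than the parameter $L$ of [1]. For LTI systems we omit $t$.

**Assumption 1.** We have $1\le k<L\le N$, and the observability matrix of (2) over $[t,t+L)$ has full column rank for every $t$.

Thus $\dim\mathcal B^t_M=k+mM$ for $M\ge L$. No lower bound on singular values is assumed. For $0\le s\le N-L$, let $\pi_s:\mathbb R^{qN}\to\mathbb R^{qL}$ extract the $L$ samples starting at offset $s$. Then

$$\pi_s\mathcal B^t_N\subseteq\mathcal B^{t+s}_L. \tag{3}$$

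For a second system $\tilde{\mathcal B}$ with the same $k,m,p$, define the drift and the distance at horizon $M$ by

$$c_M=\sup_t d_2(\mathcal B^t_M,\mathcal B^{t+1}_M),\qquad \operatorname{dist}_M(\mathcal B,\tilde{\mathcal B})=\sup_t d(\mathcal B^t_M,\tilde{\mathcal B}^t_M).$$

The drift is the smallest admissible constant in [1, Assumption 2].

**Problem 1.** Find bounds between $c_L$ and $c_N$, and between $\operatorname{dist}_L$ and $\operatorname{dist}_N$, that are

- **two-sided**, so that the horizon can be lengthened or shortened,
- **uniform**, that is, dependent only on $k$ and $N/L$, and
- **sharp** in their dependence on $N/L$.

We use the abbreviations

$$\nu=N/L,\qquad \gamma=(324\,\nu)^{k-1/2},\qquad \Lambda=6000\,\nu .$$

The numerical values are crude. They are given to show that nothing depends on the system.

### B. Motivating application: tracking at a short horizon

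To track $\mathcal B^t_N$, GREAT needs a data matrix with at least $k+mN$ columns that excites the whole subspace. A long prediction horizon therefore forces a long data window, and with it slow adaptation. One would prefer to track at a short horizon $L$ and then extend the estimate. Problem 1 asks how much of the certificate survives. Corollary 1 gives the answer.

## IV. Changing the horizon with guarantees

Section IV-A reduces the problem to two properties of a single system. These are established for LTI systems in Section IV-B and for slowly varying systems in Section IV-C.

### A. Gluing and splitting

We cover $[0,N)$ by the windows $[s_j,s_j+L)$, $j=0,\dots,J$, where

$$h=\Big\lfloor\frac{L}{k+1}\Big\rfloor,\qquad J=\Big\lceil\frac{N-L}{h}\Big\rceil,\qquad s_j=\min\{jh,\,N-L\}.$$

Since $k+1\le L/h<2(k+1)\le4k$, each sample lies in at most $4k+1\le5k$ windows, and

$$J+1\le N/h\le4k\nu,\qquad \|\mathrm{col}(\pi_{s_0},\dots,\pi_{s_J})\|_2\le\sqrt{5k}. \tag{4}$$

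We say that $\mathcal B$ *glues* at time $t$ with constant $\kappa$ if there are matrices $G_j$ with $\|G_j\|_2\le\kappa$ and

$$P^\perp_{\mathcal B^t_N}=\sum_{j=0}^JG_j\,P^\perp_{\mathcal B^{t+s_j}_L}\,\pi_{s_j}. \tag{5}$$

It *splits* at time $t$ with constant $\kappa$ if there are linear maps $F_+:\mathcal B^t_L\to\mathcal B^t_N$ and $F_-:\mathcal B^t_L\to\mathcal B^{t+L-N}_N$ with $\|F_\pm\|_2\le\kappa$ and

$$w=\pi_0F_+w+\pi_{N-L}F_-w\qquad\text{for all }w\in\mathcal B^t_L. \tag{6}$$

**Lemma 1 (Transfer of distances).** Let $\mathcal B,\tilde{\mathcal B}$ satisfy Assumption 1 with the same $k,m,p$. If $\mathcal B$ glues and splits at time $t$ with constant $\kappa$, then

$$d(\mathcal B^t_N,\tilde{\mathcal B}^t_N)\le\kappa k\sqrt{20\nu}\;\max_j d(\mathcal B^{t+s_j}_L,\tilde{\mathcal B}^{t+s_j}_L), \tag{7}$$

$$d(\mathcal B^t_L,\tilde{\mathcal B}^t_L)\le2\kappa\max_{\tau\in\{t,\,t+L-N\}}d(\mathcal B^\tau_N,\tilde{\mathcal B}^\tau_N). \tag{8}$$

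*Proof.* Put $Y_j=G_jP^\perp_{\mathcal B_L^{t+s_j}}P_{\tilde{\mathcal B}_L^{t+s_j}}$. By (3) and (5),

$$P^\perp_{\mathcal B^t_N}P_{\tilde{\mathcal B}^t_N}=[Y_0\ \cdots\ Y_J]\,\mathrm{col}(\pi_{s_j})\,P_{\tilde{\mathcal B}^t_N}.$$

In both norms, $\|[Y_0\cdots Y_J]\|^2\le\sum_j\|Y_j\|^2$, so (4) gives (7).

Next, (3) implies

$$P^\perp_{\tilde{\mathcal B}^t_L}\pi_0F_+=P^\perp_{\tilde{\mathcal B}^t_L}\pi_0\big(P^\perp_{\tilde{\mathcal B}^t_N}P_{\mathcal B^t_N}\big)F_+,$$

and likewise for $F_-$. Applying $P^\perp_{\tilde{\mathcal B}^t_L}$ to (6) gives (8). ∎

### B. Reduction to a scalar equation

The next lemma is the reason that our constants are uniform. It inverts $R$ along the row space of $R(\zeta)$, where $\zeta$ is the frequency at which the rows span the largest volume. This is a variant of the maximal-volume principle [12].

**Lemma 2 (Scalar reduction).** Let $R$ be a polynomial matrix of full row rank whose maximal minors have degree at most $k$, where $k\ge1$. There are a complex polynomial matrix $\Psi$ and a scalar polynomial $\chi$ with $R\Psi=\chi I$, such that:

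1. $\Phi:=\Psi R$ has degree at most $k$, and $\|\Phi(z)\|_2\le1$ for $|z|=1$.
2. For every $n\ge1$, there is $g:\mathbb Z\to\mathbb C$ with $\chi(\sigma)g=\mathbf 1_0$ and
$$|g_i|\le2^k\binom{4n+k-1}{k-1}\qquad\text{for }|i|\le n.$$

The lemma does not involve the size of $R$. We may therefore group $h$ samples into one at no cost, which makes the bounds depend on $N/L$ instead of $N$.

**Lemma 3 (Time-invariant systems).** An LTI system that satisfies Assumption 1 and has an invertible state matrix glues and splits with constant $\gamma$.

### C. Slowly varying systems

**Assumption 2.** $\min\{c_L,c_N\}\le\Lambda^{-3k}/N$.

Only one of the two drifts has to be known. Every LTI system satisfies the assumption.

**Lemma 4 (Slowly varying systems).** Under Assumptions 1 and 2, $\mathcal B$ glues and splits at every time with constant $2\gamma$.

**Theorem 1 (Comparison of horizons).** Let $\mathcal B$ satisfy Assumptions 1 and 2. Then

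$$\Lambda^{-k+1/2}\,c_L\le c_N\le\Lambda^k\,c_L. \tag{9}$$

More generally, let $\tilde{\mathcal B}$ be any system with the same $k,m,p$ that satisfies Assumption 1. Then, in both the chordal and the gap metric,

$$\Lambda^{-k+1/2}\operatorname{dist}_L(\mathcal B,\tilde{\mathcal B})\le\operatorname{dist}_N(\mathcal B,\tilde{\mathcal B})\le\Lambda^k\operatorname{dist}_L(\mathcal B,\tilde{\mathcal B}). \tag{10}$$

*Proof.* Apply Lemma 1 with $\kappa=2\gamma$, and note that

$$4\gamma k\sqrt{20\nu}\le k(324\nu)^k\le\Lambda^k,\qquad 4\gamma\le(16\cdot324\nu)^{k-1/2}\le\Lambda^{k-1/2}. \tag{11}$$

This proves (10). Taking $\tilde{\mathcal B}$ to be $\mathcal B$ advanced by one step gives (9). ∎

In particular, on the LTI behaviors with given $k,m,p$, the finite-horizon metrics of [4] are bi-Lipschitz equivalent for all horizons greater than $k$.

We return to Section III-B. Given estimates $\hat{\mathbf U}_j$ of $\mathcal B^{t+s_j}_L$, form

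$$\hat K=\mathrm{col}\big(P^\perp_{\hat{\mathbf U}_0}\pi_{s_0},\dots,P^\perp_{\hat{\mathbf U}_J}\pi_{s_J}\big).$$

Let $\hat{\mathbf V}$ be spanned by right singular vectors of $\hat K$ for its $k+mN$ smallest singular values. The estimates need not be behaviors of any system.

**Corollary 1 (Extension of a certificate).** Under Assumptions 1 and 2, if $d_\infty(\hat{\mathbf U}_j,\mathcal B^{t+s_j}_L)\le r$ for all $j$, then $d_\infty(\hat{\mathbf V},\mathcal B^t_N)\le\Lambda^kr$.

*Proof.* Let $K$ be the same matrix built from the true subspaces. By (4), $\|\hat K-K\|_2\le\sqrt{5k}\,r$. Since $K$ vanishes on $\mathcal B^t_N$, the Courant–Fischer theorem gives $\|\hat KP_{\hat{\mathbf V}}\|_2\le\sqrt{5k}\,r$. Hence $\|KP_{\hat{\mathbf V}}\|_2\le2\sqrt{5k}\,r$. By Lemma 4,

$$P^\perp_{\mathcal B^t_N}=[G_0\ \cdots\ G_J]\,K,\qquad \|[G_0\ \cdots\ G_J]\|_2\le2\gamma\sqrt{4k\nu}. \tag{12}$$

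The claim follows from (11). ∎

Since $d_\infty\le d_2$, the radii of [1, Theorem 1] supply $r$. For windows reaching into the future, one can use the latest estimate and add $c_L$ to its radius for each step.

**Corollary 2 (Window cost and misfit).** Let $\mathcal B$ be an LTI system satisfying Assumption 1. For $w\in\mathbb R^{qN}$ with Hankel matrix $W=[\pi_0w\ \cdots\ \pi_{N-L}w]$,

$$\min_{\hat w\in\mathcal B_N}\|w-\hat w\|_2\le\Lambda^k\,\|P^\perp_{\mathcal B_L}W\|_F .$$

*Proof.* Apply (12) to $w$, and use $\|Kw\|_2\le\|P^\perp_{\mathcal B_L}W\|_F$. ∎

The left-hand side is the misfit [14], and $\|P^\perp_{\mathcal B_L}W\|_F^2$ is the cost used by GREAT. For the system $(\sigma-1)^kw=0$, this is a discrete inequality of Whitney type.

**Remark 1.** In its scaling with $L$, Assumption 2 asks for less than the tracking guarantee does. In the notation of [1], Assumption 4 there implies $\delta_t\le\underline\sigma/2$. Assumption 3 there gives

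$$\delta_t\ge c\|W_tD\|_F\ge c\,\underline\sigma\Big(\sum_{0\le j<k+mL}j^2\Big)^{1/2}.$$

For $m\ge1$, these already force $c\le L^{-3/2}$.

## V. Analytical case studies

Three groups of examples test the exponents in Theorem 1 and its two assumptions.

### A. A chain of integrators

**Proposition 1 (The exponents are optimal).** Let $1\le k<L\le N$, and let $\epsilon\to0$.

1. The system $(\sigma-1)^ky_t=\beta_tv_t$ with $\beta_t=(-1)^t\epsilon/2$ has $c_L,c_N\to0$ and
$$\lim c_N/c_L\ge(\nu/22)^k.$$
The same bound holds for $\lim\operatorname{dist}_N/\operatorname{dist}_L$, in both metrics, for the LTI pair $\beta\equiv\epsilon$ and $\beta\equiv2\epsilon$.
2. The system $(\sigma-1)^ky^{1}_t=0$, $y^{2}_t=\beta_t(\sigma-1)^{k-1}y^{1}_t$ with $\beta=\epsilon\mathbf 1_0$ has $c_L,c_N\to0$ and
$$\lim c_L/c_N\ge\nu^{k-1/2}.$$

The best factor for lengthening the horizon thus lies between $(\nu/22)^k$ and $(6000\nu)^k$, for all admissible $k,L,N$.

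Part 1 also shows that no estimator improves the exponent in Corollary 1. Let $r$ be the gap between the two LTI systems at horizon $L$. The same short estimates are valid for both. Any long estimate therefore has error at least $(\frac12-o(1))(\nu/22)^kr$ for one of them.

### B. Horizons between the lag and the order

**Proposition 2 (The horizon must exceed the order).** For every $k\ge2$, there are systems of order $k$, observable from a single sample, with $c_k\to0$ and $c_{k+1}\to1$. There are also pairs of LTI systems of order $k$ and lag one with $\operatorname{dist}_k\to0$ and $\operatorname{dist}_{k+1}\to1$.

A horizon longer than the lag determines the system. To do so in a uniformly continuous way, it must in general be longer than the order.

### C. Faster variation

**Proposition 3 (Slowness is needed).** For every even $L\ge4$ and $0<\beta\le1/L$, there is a scalar first-order system with

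$$c_L\le4\sqrt{\beta\ln L},\qquad c_{3L}\ge\beta L/8 .$$

With $\beta=1/L$, the drift $c_L$ tends to zero while $c_{3L}\ge1/8$. With $\beta=a^2\ln L/L^2$, we get $c_L\le4a\ln L/L$ and $c_{3L}\ge a\,c_L/32$. Hence no uniform comparison holds under a threshold $4a\ln L/L$ if $a\to\infty$, however slowly. For $k=1$ and $\nu=3$, the threshold in Assumption 2 is a constant times $1/L$.

## VI. Conclusions

Slow drift is a property of the system, up to a power of the ratio of horizons. The order alone determines the worst-case power, and it also determines the shortest horizon at which the comparison holds. Subspace certificates can therefore be moved between horizons without knowledge of the system's conditioning.

We have not determined the best absolute constant, or the best dependence of Assumption 2 on $N/L$. For pairs of LTI systems, the best exponent for shortening the horizon also remains open. It is at most $k-\frac12$ by Theorem 1, and at least $k-1$ by the proof of Proposition 1.

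## Appendix

### Proof of Lemma 2

**Part I.** Let $\zeta$ maximize $\det R(z)R(z)^*$ on $|z|=1$. The maximum is positive because $R$ has full row rank. Set

$$Z=R(\zeta)^\dagger,\qquad \chi=\det(RZ),\qquad \Psi=Z\,\mathrm{adj}(RZ).$$

Then $R\Psi=\chi I$ and $\chi(\zeta)=1$. By Cramer's rule, each entry of $\mathrm{adj}(RZ)R$ equals $\det(RZ')$, where $Z'$ is $Z$ with one column replaced by a standard basis vector. By the Cauchy–Binet formula, $\chi$ and the entries of $\Phi$ are linear combinations of maximal minors of $R$. They therefore have degree at most $k$.

Multiplying $R$ on the left by a constant invertible matrix changes neither $\chi$, $\Phi$, nor the maximizers $\zeta$. So we may assume that $R(\zeta)$ has orthonormal rows. Then $\|Z\|_2=1$ and $\det RR^*\le1$ on the circle.

For $|z|=1$, write $R(z)=MQ$, with $M$ square and $Q$ having orthonormal rows. Then $|\det M|\le1$ and

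$$\Phi(z)=Z\,\mathrm{adj}(QZ)\,\mathrm{adj}(M)\,MQ=\det(M)\,Z\,\mathrm{adj}(QZ)\,Q .$$

The singular values of $\mathrm{adj}(QZ)$ are products of singular values of the contraction $QZ$. Hence $\|\Phi(z)\|_2\le1$.

**Part II.** Factor

$$\chi(z)=a\prod_{i=1}^{k_1}(z-\lambda_i)\prod_{i=1}^{k-k_1}(1-\mu_iz),\qquad|\lambda_i|,|\mu_i|\le1,$$

where $\mu_i=0$ is allowed. From $\chi(\zeta)=1$ we get $|a|\ge2^{-k}$. Starting from $\mathbf 1_0$, we invert the factors one at a time, those of the first product first.

- For $(\sigma-\lambda)f'=f$, take the solution that vanishes for $i\le0$. It satisfies $|f'_i|\le\sum_{0\le j<i}|f_j|$.
- For $(1-\mu\sigma)f'=f$, take the solution with $f'_{n+1}=0$ if $\mu\ne0$, and $f'=f$ otherwise. It satisfies $|f'_i|\le\sum_{i\le j\le n}|f_j|$ for $i\le n$.

Call the final sequence $ag$. After the first step, the sequence is bounded by one on $[-n,n]$. A run of $r$ further summations in one direction, over at most $2n+1$ points, multiplies this bound by at most $\binom{2n+r}{r}$. So, for some $r_1+r_2=k-1$,

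$$|ag_i|\le\binom{2n+r_1}{r_1}\binom{2n+r_2}{r_2}\le\binom{4n+k-1}{k-1}\qquad\text{for }|i|\le n.\qquad∎$$

### Proof of Lemma 3

Part I constructs an operator that corrects a signal to a trajectory. Parts II and III use it to glue and to split. Since the state matrix is invertible, every finite trajectory extends to one on $\mathbb Z$.

**Part I.** Group the samples in $[ih,(i+1)h)$ into a block with index $i$. The blocked system is observable with state matrix $A^h$, so it has order $k$. Let $R$ represent it as in (F2), with $\sigma$ now shifting blocks. Apply Lemma 2 with

$$n=\lceil N/h\rceil+k\le6k\nu .$$

The operator $\Phi(\sigma)$ annihilates trajectories and, by Parseval's identity, is a contraction on $\ell_2$. Since $(k+1)h\le L$, the value $(\Phi(\sigma)u)_i$ depends only on the samples of $u$ in $[ih,ih+L)$.

For finitely supported $e$, put $\mathcal Ge=\operatorname{Re}(g*e)$. Suppose that $u$ is real and $R(\sigma)u$ has finite support. Then so does $e=\Phi(\sigma)u=\Psi(\sigma)R(\sigma)u$, and

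$$R(\sigma)(g*e)=\chi(\sigma)\big(g*R(\sigma)u\big)=R(\sigma)u .$$

As $R$ is real, it follows that

$$u-\mathcal G\Phi(\sigma)u\ \text{ is a trajectory.} \tag{13}$$

Using $4n+k-1\le25k\nu$ and $(k-1)!\ge(k/\mathrm e)^{k-1}$, we get $|g_i|\le2(136\nu)^{k-1}$ for $|i|\le n$. Let $e$ be supported on at most $4k$ blocks, and let $\mathcal I$ be a set of blocks, each within distance $n$ of every point of that support. Young's inequality and $k\le2^{k-1}$ give

$$\|(\mathcal Ge)|_{\mathcal I}\|_2\le\sqrt{13k\nu}\cdot2(136\nu)^{k-1}\cdot\sqrt{4k}\,\|e\|_2\le(\gamma-1)\|e\|_2. \tag{14}$$

**Part II.** Gluing is trivial for $N=L$, so let $N>L$. Given $w\in\mathbb R^{qN}$, put $\rho_j=P^\perp_{\mathcal B_L}\pi_{s_j}w$, regarded as a sequence supported on $[s_j,s_j+L)$. On this window, $w-\rho_j$ is a trajectory.

Continue $w-\rho_0$ backward from the first window, and $w-\rho_J$ forward from the last. Let $u$ equal these continuations outside $[0,N)$, and $w$ inside. Then $R(\sigma)u$ has finite support, and:

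- $u-\rho_0$ agrees with a trajectory on $(-\infty,L)$;
- $u-\rho_j$ agrees with a trajectory on $[jh,jh+L)$, for $0<j<J$;
- $u-\rho_J$ agrees with a trajectory on $[N-L,\infty)$.

Let $j(i)$ be the point of $[0,J]$ nearest to $i$. The locality of $\Phi(\sigma)$ gives $(\Phi(\sigma)u)_i=(\Phi(\sigma)\rho_{j(i)})_i$. Hence $\Phi(\sigma)u=\sum_je^j$, where $e^j$ is the restriction of $\Phi(\sigma)\rho_j$ to $\{i:j(i)=j\}$.

Each $e^j$ is linear in $\rho_j$ and satisfies $\|e^j\|_2\le\|\rho_j\|_2$. Its support lies in $[-k,0]$ for $j=0$, in $\{j\}$ for $0<j<J$, and in $[J,\lceil N/h\rceil)$ for $j=J$. Each of these sets has at most $4k$ elements. By (13),

$$P^\perp_{\mathcal B_N}w=\sum_jP^\perp_{\mathcal B_N}\big((\mathcal Ge^j)|_{[0,N)}\big).$$

Define $G_j\rho_j$ as the $j$-th summand. Then (5) holds, and (14) gives $\|G_j\|_2\le\gamma$.

**Part III.** Let $w\in\mathcal B_L$. Write $w^0$ for its extension by zero and $\bar w$ for an extension to a trajectory. Let $u$ equal $\bar w$ for $t\ge0$ and zero for $t<0$. Then $R(\sigma)u$ has finite support.

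The sequence $e=\Phi(\sigma)u$ vanishes outside the blocks $[-k,-1]$, and on these blocks it equals $\Phi(\sigma)w^0$. So $e$ is linear in $w$, and $\|e\|_2\le\|w\|_2$. By (13), both $u-\mathcal Ge$ and $\bar w-u+\mathcal Ge$ are trajectories. Therefore

$$F_+w=(\mathcal Ge)|_{[0,N)},\qquad F_-w=(w^0-\mathcal Ge)|_{[L-N,L)}$$

belong to $\mathcal B_N$. They satisfy (6), and (14) gives $\|F_\pm\|_2\le\gamma$. ∎

### Proof of Lemma 4

We perturb around an LTI system, supplied by the following auxiliary lemma. Its proof restores the shift structure of a perturbed matrix pencil, an idea used in the backward error analysis of [13].

**Lemma 5.** Let Assumption 1 hold, $M\ge L$ and $Mc_M\le1/4$. For every $t$ and $\epsilon>0$, there is an observable LTI system $\bar{\mathcal B}$, with the same $k,m,p$ and an invertible state matrix, such that $d_2(\mathcal B^t_M,\bar{\mathcal B}_M)\le2Mc_M+\epsilon$.

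*Proof.* Let $E$ delete the last sample of a vector and $S$ the first. Put $\mathbf U=\mathcal B^t_M$, $\mathbf W=\mathcal B^t_{M+1}$ and $\Delta=P^\perp_{\mathbf U}SP_{\mathbf W}$. Then $E\mathbf W=\mathbf U$ and $(S-\Delta)\mathbf W\subseteq\mathbf U$. Also $\|\Delta\|_F\le c_M$, because $S\mathbf W\subseteq\mathcal B_M^{t+1}$. We seek $X\in\mathbb R^{qM\times qM}$ with

$$SXE-EXS=-E(I+X)\Delta. \tag{15}$$

For $0\le i\le M-2$ and $0\le j\le M$, block $(i,j)$ on the left is $X_{i+1,j}-X_{i,j-1}$, where block columns $-1$ and $M$ are read as zero. Any prescribed right-hand side is matched by partial sums along block diagonals. Sum forward below the main diagonal, backward above it, and forward from $X_{00}=0$ on it. This gives a right inverse of norm at most $M$ with respect to $\|\cdot\|_F$. By the contraction principle, (15) has a solution with $\|X\|_F\le2Mc_M\le1/2$.

Let $\mathbf V=(I+X)\mathbf U$. Then $d_2(\mathbf V,\mathbf U)=\|P^\perp_{\mathbf V}XP_{\mathbf U}\|_F\le2Mc_M$.

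Equation (15) says that $S(I+X)E=E(I+X)(S-\Delta)$. So there is a matrix $H$ with

$$EH=(I+X)E,\qquad SH=(I+X)(S-\Delta).$$

If $Hw=0$, then $Ew=0$ and $\|w\|_2=\|Sw\|_2=\|\Delta w\|_2$, so $w=0$. Hence $\mathbf W'=H\mathbf W$ has dimension $k+m(M+1)$, and $S\mathbf W'\subseteq\mathbf V=E\mathbf W'$.

Consider the sequences on $\mathbb Z_{\ge0}$ all of whose windows of length $M+1$ lie in $\mathbf W'$. They form an LTI behavior of lag at most $M$. Since $S\mathbf W'\subseteq E\mathbf W'$, every element of $\mathbf W'$ can be continued indefinitely. The restrictions of this behavior to $M$ and $M+1$ samples are thus $\mathbf V$ and $\mathbf W'$. By (F1), it has order $k$ and $m$ inputs.

Take a realization from (F3), and perturb its state matrix to an invertible one. For a small enough perturbation, the system stays observable and $\mathbf V$ moves by at most $\epsilon$. ∎

We now prove Lemma 4.

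**Part I.** Fix $t$, and choose $M\in\{L,N\}$ with $Nc_M\le\Lambda^{-3k}$. Lemma 5 with $\epsilon=\Lambda^{-3k}$ and the triangle inequality give

$$d_2(\mathcal B^s_M,\bar{\mathcal B}_M)\le5\Lambda^{-3k}\qquad\text{for }|s-t|\le2N.$$

By Lemma 3, $\bar{\mathcal B}$ glues and splits with maps $\bar G_j,\bar F_\pm$ of norm at most $\gamma$. If $M=N$, apply (8) with $\bar{\mathcal B}$ as the first system. For either choice of $M$, we obtain

$$d_\infty(\mathcal B^s_L,\bar{\mathcal B}_L)\le\eta:=10\gamma\Lambda^{-3k}\qquad\text{for }|s-t|\le N.$$

Put $\theta=4k\nu\gamma\eta$. Since $320k\nu\gamma^3\le k(324\nu)^{3k}\le\Lambda^{3k}$, we have $\eta\le\theta\le\gamma\theta\le1/8$.

**Part II.** For $\tau\in\{t,t+L-N\}$, let $P=P_{\mathcal B^\tau_N}$ and

$$Y=\sum_j\bar G_jP^\perp_{\mathcal B^{\tau+s_j}_L}\pi_{s_j}.$$

By (4) and (5), $\|Y-P^\perp_{\bar{\mathcal B}_N}\|_2\le\theta$. By (3), $YP=0$. The two subspaces have equal dimension, so

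$$d_\infty(\mathcal B^\tau_N,\bar{\mathcal B}_N)\le\theta. \tag{16}$$

It follows that $\|Y+P-I\|_2\le2\theta\le1/2$. From $(Y+P)(I-P)=Y$ we get $I-P=(Y+P)^{-1}Y$. This is (5), with $G_j=(Y+P)^{-1}\bar G_j$ of norm at most $2\gamma$.

**Part III.** On $\mathcal B^t_L$, define

$$F'_+=P_{\mathcal B^t_N}\bar F_+P_{\bar{\mathcal B}_L},\qquad F'_-=P_{\mathcal B^{t+L-N}_N}\bar F_-P_{\bar{\mathcal B}_L},\qquad Q=\pi_0F'_++\pi_{N-L}F'_- .$$

By (3), $Q$ maps $\mathcal B^t_L$ into itself. By (16) and the splitting of $\bar{\mathcal B}$, we have $\|Q-I\|_2\le\eta+2\gamma\theta\le1/2$. Hence $F_\pm=F'_\pm Q^{-1}$ satisfy (6) and have norm at most $2\gamma$. ∎

### Proof of Proposition 1

Let $\mathbf P\subset\mathbb R^M$ be the polynomials of degree less than $k$, sampled on $[0,M)$. Let $b_j(M)$ be the distance of the vector $\big(\binom tj\big)_{t\in[0,M)}$ from the polynomials of degree less than $j$. The norm formula for discrete Chebyshev polynomials [15, Sec. 2.8] gives

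$$b_j(M)^2=\binom{M+j}{2j+1}\Big/\binom{2j}{j}.$$

**Part I.** Let $\nabla_M$ be the $(M-k)\times M$ matrix of $k$-th differences. Then $\mathcal B^t_M$ is the graph over $\mathbb R^M\times\mathbf P$ of the map

$$(v,y)\mapsto\nabla_M^\dagger\big[\operatorname{diag}(\beta_t,\dots,\beta_{t+M-k-1})\ \ 0\big]v\in\mathbf P^\perp .$$

By (1), $c_M/\epsilon\to\|\nabla_M^\dagger\|_F$. For the LTI pair, $\operatorname{dist}_M/\epsilon\to\|\nabla_M^\dagger\|$.

Summing $k$ times gives a right inverse of $\nabla_L$ with entries at most $L^{k-1}/(k-1)!$. Hence $\|\nabla_L^\dagger\|_F\le L^k/(k-1)!$. On the other hand, $\nabla_N$ maps $\binom tk$ to the all-ones vector, so

$$\|\nabla_N^\dagger\|_2^2\ge\frac{b_k(N)^2}{N-k}=\frac{\binom{N+k}{2k}}{(2k+1)\binom{2k}k}\ge\frac{1}{2k+1}\Big(\frac N{4k}\Big)^{2k}.$$

Each of the limiting ratios is therefore at least

$$\frac{\nu^k\,(k-1)!}{(4k)^k\sqrt{2k+1}}\ge\Big(\frac{\nu}{4\mathrm e}\Big)^k\frac{\mathrm e}{k\sqrt{2k+1}}\ge\Big(\frac\nu{22}\Big)^k .$$

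**Part II.** On $\mathbf P$, the $(k-1)$-th difference is constant in time. It defines a functional $\ell$ of norm $1/b_{k-1}(M)$. The subspace $\mathcal B^t_M$ is the graph over $\mathbf P$ of $y\mapsto\ell(y)\,\mathrm{col}(\beta_t,\dots,\beta_{t+M-1})$. By (1), $c_M/\epsilon\to\sqrt2/b_{k-1}(M)$. Thus

$$\lim\frac{c_L^2}{c_N^2}=\frac NL\prod_{j=1}^{k-1}\frac{N^2-j^2}{L^2-j^2}\ge\nu^{2k-1}.$$

For the LTI pair $\beta\equiv0$ and $\beta\equiv\epsilon$, the same computation gives $\operatorname{dist}_M/\epsilon\to\sqrt M/b_{k-1}(M)$. Then $\lim\operatorname{dist}_L/\operatorname{dist}_N\ge\nu^{k-1}$, as stated in Section VI. ∎

### Proof of Proposition 2

Take

$$x_{t+1}=\big(x^2_t,\dots,x^k_t,(-1)^tx^1_t\big),\qquad y_t=\big(x^1_t,\epsilon x^2_t,\dots,\epsilon x^k_t\big).$$

For $\epsilon>0$, one sample determines the state. At $\epsilon=0$, the state is still determined by $k$ samples. So for $M\ge k$, the subspaces $\mathcal B^t_M$, which are periodic in $t$, are continuous at $\epsilon=0$.

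At $\epsilon=0$, the subspace $\mathcal B^t_k$ consists of all signals with $y^2=\dots=y^k=0$, and does not depend on $t$. The subspace $\mathcal B^t_{k+1}$ has the one further constraint $y^1_{t+k}=(-1)^ty^1_t$. The normals of this constraint at consecutive times are orthogonal, so $c_{k+1}=1$. Replacing $(-1)^t$ by the constants $1$ and $-1$ gives the LTI pair. ∎

### Proof of Proposition 3

Let $f_t=\beta\max\{-t,\,0,\,t-L\}^2$, $w_t=\mathrm e^{f_t}$ and $a_t=f_{t+1}-f_t$. For the system $x_{t+1}=\mathrm e^{a_t}x_t$, $y_t=x_t$, the subspace $\mathcal B^t_M$ is spanned by $w|_{[t,t+M)}$.

**Part I.** Two consecutive windows of length $L$ cover some $[t,t+L]$. By the symmetry $s\mapsto L-s$, we may assume $t\ge0$. Put $\tau=t+L-1$. For $s\in[t,\tau]$, set

$$z_s=\sqrt\beta\,\big(\max\{\tau-L,0\}-\max\{s-L,0\}\big).$$

Then $0\le a_\tau-a_s\le\sqrt\beta\,(2z_s+1)$ and $w_s\le\mathrm e^{-z_s^2}w_\tau$. Hence

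$$|w_s-\mathrm e^{-a_\tau}w_{s+1}|\le\sqrt\beta\,(2z_s+1)\,w_s .$$

If $z_s\le\sqrt{\ln L}$, this is at most $3\sqrt{\beta\ln L}\,w_s$. Otherwise it is at most $3\sqrt{\beta\ln L}\,w_\tau/L$, because $z\mathrm e^{-z^2}$ decreases for $z\ge1$. Summing squares and dividing by $\sum_sw_s^2$ gives $c_L^2\le9(1+1/L)\beta\ln L\le16\beta\ln L$.

**Part II.** The vectors $u=w|_{[-L,2L)}$ and $u'=w|_{(-L,2L]}$ have positive entries and equal norm. Therefore

$$c_{3L}\ge\frac{\|u'-u\|_2}{\sqrt2\,\|u'\|_2}.$$

For $s\in[3L/2,2L)$ we have $a_s\ge\beta L$, so $w_{s+1}-w_s\ge\beta L\,w_{s+1}/2$. Let $\mathcal E$ be the sum of the squares of these $L/2$ entries $w_{s+1}$. Their mirror images contribute at most $\mathcal E$ to $\|u'\|_2^2$. The remaining $2L+1$ entries are smaller than all of them, and contribute at most $5\mathcal E$. Thus $\|u'\|_2^2\le7\mathcal E$, and $c_{3L}\ge\beta L/(2\sqrt{14})\ge\beta L/8$. ∎
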